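# Maximal Learnable Classes within Decidable Trees

Claude

*Autonomous unpublished manuscript*

Case and Fulk proved that every machine learnable class of computable functions has an infinitely larger learnable superclass, even when only 0,1-valued functions are considered. We show that this can fail when the functions must be paths of a given decidable binary tree. We construct a polynomial-time decidable tree, without dead ends and with only computable paths, whose paths of finite support form a maximal learnable class. The tree has infinitely many other paths, and each machine learns only finitely many of them. This holds simultaneously for all the criteria $\mathrm{Ex}^a$ ($a$ finite or $*$) and $\mathrm{Bc}^m$ ($m$ finite). We then classify the problem of whether the computable paths of a decidable binary tree have a maximal learnable subclass. It is $\Sigma^0_6$-complete for each $\mathrm{Ex}^a$ and $\Sigma^0_7$-complete for each $\mathrm{Bc}^m$.

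## 1. INTRODUCTION

Let $\mathcal{FS}$ be the class of 0,1-valued functions of finite support. Consider the machine that always conjectures that only zeros will follow the data it has seen. On each member of $\mathcal{FS}$, its conjectures converge to a correct program. That is, it *Ex-identifies* $\mathcal{FS}$ [2, 6].

Better machines are easy to find. Answering a question of Wiehagen, Case and Fulk [3] showed that this is so for every machine: some other machine identifies all that it does and infinitely many functions besides. They proved the same for criteria that tolerate errors, and for 0,1-valued functions.

Being 0,1-valued is a very simple constraint on the functions to be learned. Suppose instead that they are known to obey some other constraint that can be checked on finite data, so that they are paths of a decidable binary tree. An improvement is then useful only if the added functions obey the constraint too. This leads to the following relative form of the notion studied in [3].

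**Definition 1.** Let $\mathcal C$ be a class of computable functions. A class $\mathcal S\subseteq\mathcal C$ is *Ex-maximal within* $\mathcal C$ if it is Ex-identifiable and $\mathcal S'-\mathcal S$ is finite for every Ex-identifiable $\mathcal S'$ with $\mathcal S\subseteq\mathcal S'\subseteq\mathcal C$.

An identifiable $\mathcal C$ is trivially maximal within itself. The question is whether a machine that misses infinitely many computable paths of a decidable tree can always be improved by infinitely many of them.

In Section 3 we show that it cannot. On a suitable tree, the machine that conjectures zeros misses infinitely many computable paths, and no machine identifies more than finitely many of those (Theorem 1). We then determine exactly how hard it is to recognize the trees that have a maximal class. The problem is $\Sigma^0_6$-complete for the criteria of [3, Theorem 1] and $\Sigma^0_7$-complete for those of [3, Theorem 2] (Theorems 2 and 3). So no arithmetically simpler condition describes the decidable trees to which those two theorems extend. It also follows that they do not extend to the same trees.

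In Section 4 we compare these results with earlier work and state two problems.

## 2. PRELIMINARIES

$N$ is the set of natural numbers. The letter $m$ ranges over $N$, and $a$ over $N\cup\{*\}$. We use a standard Turing machine numbering $\varphi$ of the partial computable functions. We write $\varphi_{p,s}(y){\downarrow}$ if program $p$ halts on $y$ within $s$ steps.

For total $f$, the notation $\psi=^m f$ means that $\psi$ is undefined or different from $f$ on at most $m$ arguments. The notation $\psi=^*f$ means that $\psi=^m f$ for some $m$. The initial segment of $f$ of length $x$ is $f[x]$.

An *inductive inference machine* (IIM) is a total computable map from finite sequences to programs. Requiring totality loses no generality [4]. Let $M_0,M_1,\ldots$ be a standard list of all partial computable maps of this type, so that every IIM is some $M_e$. For an IIM $M$ and a computable $f$:

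- $f\in\mathrm{Ex}^a(M)$ if the sequence $M(f[x])$ converges to a program $p$ with $\varphi_p=^a f$;
- $f\in\mathrm{Bc}^a(M)$ if $\varphi_{M(f[x])}=^a f$ for all but finitely many $x$.

By a *criterion* $I$ we mean one of the $\mathrm{Ex}^a$, or one of the $\mathrm{Bc}^m$ with $m$ finite. We exclude $\mathrm{Bc}^*$ because, by a theorem of Harrington [4], a single IIM $\mathrm{Bc}^*$-identifies all computable functions. We write $\mathcal S\in I$ if $\mathcal S\subseteq I(M)$ for some IIM $M$. Put $B(M)=\bigcup_m\mathrm{Bc}^m(M)$. For every criterion $I$,
$$\mathrm{Ex}^0(M)\subseteq I(M)\subseteq B(M).$$
By identification by enumeration [2, 6], every subclass of a uniformly computable family of total functions is in $\mathrm{Ex}^0$.

A *tree* is a nonempty set $T$ of binary strings closed under initial segments. Its set of infinite paths is $[T]$, and its set of computable paths is $\mathcal R_T$. It has *no dead ends* if each of its nodes lies on a path. A path is *isolated* if it is the only path through one of its nodes.

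We use the following standard facts [10].

1. Every $\Pi^0_2$ predicate has the form "$D(z,r)$ for infinitely many $r$," with $D$ decidable.
2. Every $\Pi^0_3$ predicate has the form "$V_z$ is coinfinite," with $V_z$ uniformly r.e.
3. Every $\Sigma^0_{k+3}$ predicate has the form "$Q(z,i)$ for only finitely many $i$," with $Q$ a $\Pi^0_{k+1}$ predicate.

Fact 3 is the $\Sigma^0_3$-completeness of the cofiniteness problem, relativized to the $k$th jump of the empty set. Completeness always refers to many-one reducibility.

## 3. RESULTS

We first extend Definition 1 to all criteria.

**Definition 2.** A class $\mathcal S\subseteq\mathcal C$ is *$I$-maximal within* $\mathcal C$ if $\mathcal S\in I$ and $\mathcal S'-\mathcal S$ is finite for every $\mathcal S'\in I$ with $\mathcal S\subseteq\mathcal S'\subseteq\mathcal C$. A tree $T$ *has an $I$-maximal class* if some class is $I$-maximal within $\mathcal R_T$. Let $\mathrm{MAX}_I$ be the set of programs that decide a tree having an $I$-maximal class.

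All our trees come from one construction. Its parameters are a decidable predicate $D(i,n,r)$ and uniformly r.e. sets $V_{i,n}$, given for $n\ge1$. For $n=0$ we always take $D(i,0,r)$ to be true and $V_{i,0}$ to be empty. Call the pair $(i,n)$ *active* if $D(i,n,r)$ holds for infinitely many $r$.

**Lemma 1.** *From indices for $D$ and $V$ one can compute a program deciding a tree $T$ in which $\sigma\in T$ implies $\sigma0\in T$. This tree has pairwise distinct paths $g_{i,n}\supset0^i1$, for $i,n\in N$, with the following properties.*

(a) *For each fixed $i$, the family $(g_{i,n})_{n\in N}$ is uniformly computable.*

(b) *If $(i,n)$ is active, then $g_{i,n}$ has infinite support. All other paths of $T$ have finite support and, except for $0^\infty$, are isolated.*

(c) *If $(i,n)$ is active and $V_{i,n}$ is coinfinite, then $g_{i,n}\notin B(M_e)$ for every IIM $M_e$ with $e\le i$.*

(d) *A single IIM $\mathrm{Bc}^0$-identifies $0^\infty$, all isolated paths, and all $g_{i,n}$ such that $(i,n)$ is active and $V_{i,n}$ is cofinite.*

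*Proof.* All strings $0^k$ belong to $T$. Fix $i$. We build the part of $T$ above $0^i1$, uniformly in $i$, in stages $s=i+1,i+2,\ldots$.

The difficulty is that a conjecture may converge long after the relevant levels of $T$ have been fixed. While waiting for one machine's conjectures, we therefore run the whole construction against the remaining machines. This inner run leaves side paths behind, and a late conjecture can be refuted on one of them.

*Lines.* At the start of stage $s$ we have a finite set $L_s\subseteq\mathcal{FS}$ of *lines*, each of which is zero on all arguments $\ge s$. Initially the only line is $0^i10^\infty$. To *split* a line $\lambda$ at stage $s$ is to add the new line $\lambda[s]10^\infty$. A line is *available* from its creation until it is *retired*, if that ever happens. Retired lines remain in $L_s$.

We put into $T$ all initial segments of lines. A line created at a stage $\ge s$ agrees below $s$ with an older line. Hence a string $\sigma\supseteq0^i1$ of length $s$ is in $T$ iff $\sigma0^\infty\in L_s$. So $T$ is decidable and is closed under appending 0. Moreover, for such a $\sigma$, we have $\sigma1\in T$ iff the line $\sigma0^\infty$ is split at stage $s$.

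*The procedure.* Let $E\subseteq\{0,\ldots,i\}$ and let $\lambda$ be a line. A call of the procedure $P(E,\lambda)$ has its own *threads*, and its thread $n$ holds a line $\lambda_n$. At first there is only thread 0, with $\lambda_0=\lambda$. The call performs rounds $r=1,2,\ldots$, each consisting of three steps.

> **Step 1.** Split $\lambda_0$. Create thread $r$ and give it the old line. Give the new line to thread 0.
>
> **Step 2.** For each $n\le r$ with $D(i,n,r)$, in turn, do the following.
>
> (2a) Split $\lambda_n$ and give the new line to thread $n$. Record the current stage as the next *mark* of thread $n$. We denote the marks of a thread by $x_0<x_1<\cdots$.
>
> (2b) For each $e\in E$ in turn, thread $n$ launches an *attack* on $e$ and *waits* until it succeeds. An attack launched at stage $t$ has *base* $\lambda_n[t]$, and launching it starts a call of $P(E-\{e\},\lambda_n)$.
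>
> **Step 3.** For each thread $n$, and each $k$ enumerated into $V_{i,n}$ so far for which its marks $x_k,x_{k+1}$ exist, retire every line whose first disagreement with $\lambda_n$ lies in $[x_k,x_{k+1})$.

A pending attack on $e$, launched at stage $t$ with base $\alpha$, is *ready* at stage $s$ if there are an available line $\mu\supset\alpha$ and an $x$ with $t\le x\le s$ such that

- $M_e(\mu[x])$ halts within $s$ steps, with some output $p$; and
- $\varphi_{p,s}(y){\downarrow}\ne\mu(y)$ for at least $t$ arguments $y<s$.

*The stages.* The calls form a stack, which initially contains only $P(\{0,\ldots,i\},0^i10^\infty)$. Each call other than the top one has exactly one pending attack.

> **Stage $s$.** If some pending attack is ready, choose the lowest one on the stack. It *succeeds*: its thread receives the first witnessing line $\mu$ and stops waiting, and all calls above the call of that thread are discarded. If no attack is ready, the top call executes its next instruction.

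Here an instruction is one execution of Step 1, (2a), or Step 3, or the launching of one attack. Discarding a call neither removes lines nor undoes retirements.

This completes the construction. The *root* of a call is the base of the attack that started it, and the root of the bottom call is $0^i1$. The *position* of thread $n$ at the start of stage $s$ is the base of its attack if it is waiting, and is $\lambda_n[s]$ otherwise. For $n\ge1$, let $\beta_n$ be the first position of thread $n$.

**Claim 1.** *The following hold for each call while it is on the stack.*

(i) *The positions of its threads extend its root and are pairwise incompatible. A position changes only by being extended, and $\beta_n$ extends the preceding position of thread 0. Hence, once thread $n\ge1$ exists, the positions of all other threads of the call are incompatible with $\beta_n$.*

(ii) *If a line is retired on behalf of thread $n$, then $n\ge1$ and the line extends $\beta_n$.*

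(iii) *A thread that is not waiting holds an available line. In particular, only available lines are split.*

*Proof of Claim 1.* Step 1 replaces the position $\nu$ of thread 0 by $\nu1$ and gives the new thread the position $\nu0$. A successful attack replaces its base by an extension. In every other case a position stays fixed or grows by one bit. This proves (i) by induction on stages. It follows that the root of the top call extends the base of every pending attack.

For (ii), we have $n\ge1$ because $V_{i,0}$ is empty. The retired line agrees with $\lambda_n$ below the first mark $x_0$, and $x_0\ge|\beta_n|$.

For (iii), we again use induction on stages. A line handed to a thread is new, or witnesses a ready attack, or comes from a thread that was not waiting. In each case it is available. Now suppose that the top call retires a line on behalf of its thread $n$. This line differs from $\lambda_n$ and extends $\beta_n$, so no thread of the top call holds it. It also extends every pending base. By (i), no thread of a lower call that is not waiting holds it either. □

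**Claim 2.** *There is a call $C$, with first parameter $E$, that is never discarded and all of whose attacks succeed. For each $e\le i$ outside $E$, some attack on $e$ stays pending forever, is never ready, and has a base that is an initial segment of the root of $C$.*

*Proof of Claim 2.* The bottom call is never discarded. Suppose that a call is never discarded and that one of its attacks never succeeds. That attack is never ready, since otherwise it or a lower attack would succeed. The call it started is never discarded, and has a smaller first parameter. After passing upward in this way at most $i+1$ times, we reach $C$. Each $e\le i$ outside $E$ was removed by one of the attacks we passed. □

The call $C$ performs all its rounds, and so it is on top at infinitely many stages. At such a stage $s$, all its positions have length $s$. Define $g_{i,n}$ to be the union of the positions of thread $n$ of $C$. By Claim 1, these are distinct paths of $T$. Given the stage at which $C$ was started, we can compute them uniformly in $n$ by simulating the construction. This proves (a).

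**Claim 3.** *Property (b) holds.*

*Proof of Claim 3.* If $(i,n)$ is active, then thread $n$ of $C$ has infinitely many marks, and $g_{i,n}$ takes the value 1 at each.

Let $f\supset0^i1$ be a path different from all such $g_{i,n}$. Once $C$ exists, each split is made by a thread of $C$ or during an attack by a thread of $C$. It takes place at a node extending the current position of that thread.

Since $f\ne g_{i,0}$, from some stage on $f$ is incompatible with the positions of thread 0 and of all threads of $C$ created later. Consider any of the finitely many remaining threads $n$. If $(i,n)$ is active, its position is eventually incompatible with $f$. If not, it accounts for only finitely many splits, since all its attacks end. Thus $T$ branches at only finitely many nodes of $f$, and $f$ is isolated. Since $T$ is closed under appending 0, $f$ has finite support. □

**Claim 4.** *Property (c) holds.*

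*Proof of Claim 4.* Let $g=g_{i,n}$ and $M_e$ be as in (c), and let $x_0<x_1<\cdots$ be the marks of thread $n$ of $C$.

*Case (1): $e\in E$.* Thread $n$ attacks $e$ at arbitrarily late stages $t$. Such an attack succeeds at some stage $s$ with witnesses $\mu$ and $x$, and then $\mu[s]\subset g$. So $x\ge t$, and the program $M_e(g[x])$ is wrong about $g$ on at least $t$ arguments. Since $t$ is unbounded, $g\notin B(M_e)$.

*Case (2): $e\notin E$.* For $k\notin V_{i,n}$, let $\mu_k=g[x_k]0^\infty$. This is the line split at stage $x_k$, so it is available at that stage. We check that it is never retired.

After stage $x_k$, every position of every thread of $C$ is incompatible with $g[x_k]0$. So the root of every later call above $C$ is incompatible with $\mu_k$, and no such call retires $\mu_k$. Calls below $C$ no longer act.

For a thread $n'\ne n$ of $C$ with $n'\ge1$, the string $\beta_{n'}$ is incompatible with $\mu_k$. This follows from the preceding paragraph if the thread is created after stage $x_k$, and from Claim 1(i) otherwise. So $\mu_k$ is not retired on behalf of $n'$.

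Finally, the first disagreement of $\mu_k$ with any later line of thread $n$ is at $x_k$. Since $k\notin V_{i,n}$, it is not retired on behalf of thread $n$.

Now consider the attack on $e$ given by Claim 2. If it was launched at stage $t$, its base is $g[t]$. Suppose that $g\in B(M_e)$. Choose $x\ge t$ such that $p=M_e(g[x])$ satisfies $\varphi_p=^*g$, and choose $k\notin V_{i,n}$ with $x_k\ge x$. Then $\mu_k[x]=g[x]$. Since $g$ has infinite support, $\varphi_p(y){\downarrow}\ne\mu_k(y)$ for infinitely many $y$. So $\mu_k$ and $x$ eventually make the attack ready, contradicting Claim 2. □

**Claim 5.** *Property (d) holds.*

*Proof of Claim 5.* Call a string $\tau\supseteq0^i1$ *abandoned* at a stage $s\ge|\tau|$ if no line available at the start of that stage extends it. Only available lines are split, so an abandoned string stays abandoned.

Define an IIM $U$ as follows. If $\sigma\notin T$ or $\sigma$ contains no 1, then $U(\sigma)$ is a fixed program for $0^\infty$. Otherwise $U(\sigma)$ is a program that extends $\sigma$ one bit at a time. At a node $\nu$ with $\nu1\notin T$, it moves to $\nu0$. At any other node, it simulates the construction until one of $\nu0,\nu1$ is abandoned, and then moves to the other. It moves to $\nu0$ in case of a tie.

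Clearly $U$ $\mathrm{Bc}^0$-identifies $0^\infty$ and every isolated path. Let $g=g_{i,n}$, where $(i,n)$ is active and $V_{i,n}$ contains every $k\ge k_0$. No initial segment of $g$ is ever abandoned, because at arbitrarily late stages $s$ thread $n$ of $C$ holds an available line extending $g[s]$.

Each $y\ge x_{k_0}$ lies in an interval $[x_k,x_{k+1})$ with $k\in V_{i,n}$. A sufficiently late execution of Step 3 by $C$ retires all lines that first disagree with $g$ at $y$. The sibling of $g[y+1]$ is then abandoned. Hence $U(g[x])$ computes $g$ for every $x\ge x_{k_0}$. □

This completes the proof of Lemma 1. □

By (a) and (b), each tree given by Lemma 1 has only computable paths. It has no dead ends.

**Theorem 1.** *There is a polynomial-time decidable tree $T$, without dead ends and with only computable paths, such that $\mathcal S=[T]\cap\mathcal{FS}$ has the following properties.*

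1. *$[T]-\mathcal S$ is infinite.*
2. *For every IIM $M$, the class $B(M)\cap([T]-\mathcal S)$ is finite.*

*In particular, $\mathcal S$ is $I$-maximal within $[T]$ for every criterion $I$.*

*Proof.* Apply Lemma 1 with $D(i,n,r)$ false and $V_{i,n}$ empty for all $n\ge1$. By (b), $[T]-\mathcal S=\{g_{i,0}:i\in N\}$. By (c), $B(M_e)$ contains no $g_{i,0}$ with $i\ge e$. Since $\mathcal S\in\mathrm{Ex}^0$, maximality follows.

To decide a string of length $s$ extending $0^i1$, we run fewer than $s$ stages. During these stages there are $O(s)$ lines, calls, and threads. Testing readiness takes polynomially many simulations of at most $s$ steps, on programs and inputs of polynomial length. So $T$ is decidable in polynomial time. □

Thus $\mathcal S$ contains every learnable subclass of $[T]$, up to finitely many functions. Even a finite team of machines identifies only finitely many paths outside $\mathcal S$.

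The nonisolated paths of this tree form a single convergent sequence together with its limit. Among decidable trees without dead ends, finitely many nonisolated paths would not suffice. In such a tree, every isolated path belongs to the uniformly computable family of leftmost paths through nodes. If only finitely many paths are nonisolated, then $\mathcal R_T\in\mathrm{Ex}^0$.

We turn to the complexity of $\mathrm{MAX}_I$. For a tree $T$ given by Lemma 1, put
$$\mathcal H_i=\{g_{i,n}:(i,n)\text{ is active and }V_{i,n}\text{ is coinfinite}\}.$$
We always have $g_{i,0}\in\mathcal H_i$. So, by (c), every class in any criterion $I$ misses infinitely many paths of $T$.

**Lemma 2.** *Let $T$ be given by Lemma 1, and let $I$ be a criterion.*

(i) *If infinitely many $\mathcal H_i$ are infinite, then $T$ has no $I$-maximal class.*

(ii) *If only finitely many $\mathcal H_i$ are infinite and $[T]-\bigcup_i\mathcal H_i\in I$, then $T$ has an $I$-maximal class.*

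*Proof.* Let $\mathcal C_i$ be the class of paths extending $0^i1$. By (a), (b), and identification by enumeration, $\mathcal C_i\in\mathrm{Ex}^0$. If $\mathcal S\subseteq[T]$ is in $I$, then so is $\mathcal S\cup\mathcal C_i$. Indeed, we can use a machine for $\mathcal C_i$ on data extending $0^i1$, and a machine for $\mathcal S$ on all other data.

For (i), let $\mathcal S\subseteq[T]\cap I(M_e)$. Choose $i\ge e$ with $\mathcal H_i$ infinite. By (c), $\mathcal H_i$ is disjoint from $\mathcal S$. So $\mathcal S\cup\mathcal C_i$ witnesses that $\mathcal S$ is not maximal.

For (ii), let $F=\{i:\mathcal H_i\text{ is infinite}\}$ and $\mathcal S=[T]-\bigcup_{i\notin F}\mathcal H_i$. This class is obtained from $[T]-\bigcup_i\mathcal H_i$ by adding the finitely many $\mathcal C_i$ with $i\in F$. Hence $\mathcal S\in I$. By (c), a path outside $\mathcal S$ that $M_e$ identifies lies in some $\mathcal H_i$ with $i<e$ and $i\notin F$. There are only finitely many such paths. □

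For the upper bounds we need three observations. Quantifiers over machines and computable functions are read as quantifiers over indices. The side conditions that a program is total, decides a tree, or computes a path of $T$ are all $\Pi^0_2$.

First, if $\mathcal S$ is $I$-maximal within $\mathcal R_T$ and $\mathcal S\subseteq I(M)$, then $I(M)\cap\mathcal R_T$ is also $I$-maximal within $\mathcal R_T$. So $T$ has an $I$-maximal class iff
$$(\exists M)(\forall M')\big[\,I(M)\cap\mathcal R_T\not\subseteq I(M')\ \text{ or }\ (I(M')-I(M))\cap\mathcal R_T\text{ is finite}\,\big].\tag{1}$$

Second, $\varphi_p=^mf$ is $\Pi^0_2$, since it says that among any $m+1$ distinct arguments there is one on which $\varphi_p$ converges to the value of $f$. Hence $f\in I(M)$ is $\Sigma^0_3$ for every criterion, and the noninclusion in (1) is $\Sigma^0_4$.

Third, let $\mathcal Y$ be a class of computable functions for which $\varphi_j\in\mathcal Y$ is $\Sigma^0_k$, where $k\ge3$. Then finiteness of $\mathcal Y$ is $\Sigma^0_{k+1}$, since it is expressed by
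$$(\exists b)(\forall j)\big[\varphi_j\in\mathcal Y\Rightarrow(\exists j'\le b)[\varphi_{j'}=\varphi_j]\big].\tag{2}$$

**Theorem 2.** *For each $a\in N\cup\{*\}$, the set $\mathrm{MAX}_{\mathrm{Ex}^a}$ is $\Sigma^0_6$-complete. Hardness holds already for trees without dead ends and with only computable paths.*

*Proof.* Let $A$ be a $\Sigma^0_6$ set. Apply Fact 3 to $A$, and then to the negation of the resulting $\Pi^0_4$ predicate. This gives a $\Pi^0_2$ predicate $Q$ such that
$$c\in A\iff\text{for all but finitely many }i,\ \{n\ge1:Q(c,i,n)\}\text{ is finite}.\tag{3}$$
Given $c$, use Fact 1 to choose $D$ so that, for $n\ge1$, the pair $(i,n)$ is active iff $Q(c,i,n)$. Let every $V_{i,n}$ be empty, and let $T_c$ be the tree of Lemma 1.

Then $\mathcal H_i$ is finite iff $\{n\ge1:Q(c,i,n)\}$ is finite. Also $[T_c]-\bigcup_i\mathcal H_i\subseteq\mathcal{FS}$. By Lemma 2, $T_c$ has an $\mathrm{Ex}^a$-maximal class iff $c\in A$. This proves hardness. For the upper bound there are two cases.

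*Case (1): $a$ is finite.* We have $f\in\mathrm{Ex}^a(M)$ iff $M$ converges on $f$ and every $p$ to which it converges satisfies $\varphi_p=^af$. This is a conjunction of a $\Sigma^0_2$ and a $\Pi^0_2$ condition, so its negation is $\Sigma^0_3$. The difference class in (1) is therefore $\Sigma^0_3$. By (2), its finiteness is $\Sigma^0_4$. So (1) is $\Sigma^0_6$, uniformly in $a$.

*Case (2): $a=*$.* A direct count now gives only $\Sigma^0_7$. We save a quantifier by replacing each machine with one whose failures are easier to describe.

Fix a decidable tree $T$ and an IIM $M$. For $\sigma\in T$, let $K_\sigma$ be the set of paths $h\supset\sigma$ such that, for all $y\ge|\sigma|$,
$$M(h[y])=M(\sigma),\qquad\text{and}\qquad\varphi_{M(\sigma)}(y)\text{ is undefined or equals }h(y).$$
These sets are effectively closed, uniformly in $\sigma$. By compactness, the relation "every $h\in K_\sigma$ has $h(y)=b$" is r.e. So there is a one-one computable $q$ with the following property. If $K_\sigma\ne\emptyset$, then $\varphi_{q(\sigma)}$ is defined exactly where all members of $K_\sigma$ agree, and there it gives their common value.

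Say that $f\in\mathcal R_T$ *settles* if $f\in K_\sigma$ for some $\sigma$. In that case let $\sigma_f$ be the shortest such $\sigma$.

Define an IIM $M^+$ as follows. Off $T$ it outputs 0. For $\tau\in T$ it outputs $q(\tau[u])$, where $u\le|\tau|$ is least such that

- $M(\tau[y])=M(\tau[u])$ whenever $u\le y\le|\tau|$; and
- no $y$ with $u\le y<|\tau|$ satisfies $\varphi_{M(\tau[u]),|\tau|}(y){\downarrow}\ne\tau(y)$.

The value $u=|\tau|$ always qualifies. A fixed $u$ qualifies on all long initial segments of $f$ if $f\in K_{f[u]}$, and on only finitely many otherwise. So $M^+$ converges on $f$ to $q(\sigma_f)$ if $f$ settles, and diverges if it does not. Therefore, for $f\in\mathcal R_T$,
$$f\in\mathrm{Ex}^*(M^+)\iff f\text{ settles and }K_{\sigma_f}\text{ is a finite set of finite variants of }f.\tag{4}$$

If $f\in\mathrm{Ex}^*(M)\cap\mathcal R_T$, then $f$ settles and $\varphi_{M(\sigma_f)}$ has cofinite domain. The members of $K_{\sigma_f}$ then all agree outside one finite set. Hence
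$$\mathrm{Ex}^*(M)\cap\mathcal R_T\subseteq\mathrm{Ex}^*(M^+).\tag{5}$$

**Claim 6.** *A function $f\in\mathcal R_T$ lies outside $\mathrm{Ex}^*(M^+)$ iff one of the following holds.*

(F1) *$f$ does not settle.*

(F2) *$f$ settles, and some string $\tau$ is extended by a member of $K_{\sigma_f}$ but by no finite variant of $f$ in $K_{\sigma_f}$.*

(F3) *$f$ settles, and $K_{\sigma_f}$ contains infinitely many finite variants of $f$.*

*Proof of Claim 6.* Each condition implies failure, by (4). Conversely, suppose that $f\notin\mathrm{Ex}^*(M^+)$ and that neither (F1) nor (F3) holds. By (4), some $h\in K_{\sigma_f}$ is not a finite variant of $f$. A long enough $\tau\subset h$ separates $h$ from the finitely many finite variants of $f$ in $K_{\sigma_f}$. This gives (F2). □

**Claim 7.** *If $\mathrm{Ex}^*(M^+)\cap\mathcal R_T$ is $\mathrm{Ex}^*$-maximal within $\mathcal R_T$, then no $f\in\mathcal R_T$ satisfies (F3).*

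*Proof of Claim 7.* Suppose that $f$ satisfies (F3), and write $\sigma=\sigma_f$. Every computable $h\in K_\sigma$ has $\sigma_h=\sigma$. To see this, suppose that $h\in K_\rho$ for a proper initial segment $\rho$ of $\sigma$. Then $M(\rho)=M(\sigma)$, and the conditions defining $K_\rho$ at arguments below $|\sigma|$ depend only on $\sigma$. So $f\in K_\rho$, contrary to the choice of $\sigma$.

Thus $M^+$ converges to $q(\sigma)$ on infinitely many finite variants of $f$ in $\mathcal R_T$. Since $K_\sigma$ is infinite, $\varphi_{q(\sigma)}$ is undefined infinitely often. So no function is identified with this final program. Modify $M^+$ by replacing every output $q(\sigma)$ with a fixed program for $f$. The new machine loses no function and gains all these finite variants, contradicting maximality. □

By (5) and Claims 6 and 7, $T$ has an $\mathrm{Ex}^*$-maximal class iff there is an IIM $M$ such that

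- no $f\in\mathcal R_T$ satisfies (F3); and
- for every IIM $M'$, either $\mathrm{Ex}^*(M^+)\cap\mathcal R_T\not\subseteq\mathrm{Ex}^*(M')$, or only finitely many $f\in\mathrm{Ex}^*(M')\cap\mathcal R_T$ satisfy (F1) or (F2).

An index for $M^+$ can be computed from indices for $M$ and $T$. For a total computable $h$, membership in $K_\sigma$ is $\Pi^0_1$. By compactness, so is the statement that some member of $K_\sigma$ extends $\tau$. The finite variants of $f$ are indexed by finite sets of bit changes.

Hence (F1) is $\Pi^0_2$, (F2) is $\Sigma^0_3$, and (F3) is at most $\Sigma^0_4$. The first condition above is therefore $\Pi^0_4$. By (2), the second is $\Pi^0_5$. The whole statement is $\Sigma^0_6$. □

For the Bc criteria, that quantifier cannot be saved.

**Theorem 3.** *For each $m\in N$, the set $\mathrm{MAX}_{\mathrm{Bc}^m}$ is $\Sigma^0_7$-complete. Hardness holds already for trees without dead ends and with only computable paths.*

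*Proof.* The difference class in (1) is $\Sigma^0_4$. By (2), its finiteness is $\Sigma^0_5$, and so (1) is $\Sigma^0_7$.

Let $A$ be a $\Sigma^0_7$ set. Two applications of Fact 3 give (3) with a $\Pi^0_3$ predicate $Q$. Given $c$, let $D$ be always true. Use Fact 2 to choose $V$ so that, for $n\ge1$, the set $V_{i,n}$ is coinfinite iff $Q(c,i,n)$. Let $T_c$ be the tree of Lemma 1.

Again $\mathcal H_i$ is finite iff $\{n\ge1:Q(c,i,n)\}$ is finite. By (b) and (d), $[T_c]-\bigcup_i\mathcal H_i\in\mathrm{Bc}^0$. By Lemma 2, $T_c$ has a $\mathrm{Bc}^m$-maximal class iff $c\in A$. □

**Corollary 1.** *There is a decidable tree, without dead ends and with only computable paths, that has a $\mathrm{Bc}^m$-maximal class for every $m\in N$ and has no $\mathrm{Ex}^a$-maximal class for any $a\in N\cup\{*\}$.*

*Proof.* Take the trees $T_c$ from the proof of Theorem 3 for a $\Sigma^0_7$-complete set $A$. They do not depend on $m$. Let $A'$ be the set of $c$ such that $T_c$ has an $\mathrm{Ex}^a$-maximal class for some $a$. By Lemma 2(i), $A'\subseteq A$. By the uniform upper bound in the proof of Theorem 2, $A'$ is $\Sigma^0_6$. So there is a $c\in A-A'$, and $T_c$ is as required. □

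## 4. RELATED WORK AND FURTHER PROBLEMS

In our terminology, Case and Fulk [3] showed that the full binary tree has no $I$-maximal class for any criterion $I$. Their proof distinguishes whether the given machine identifies a dense class. In the dense case, they wait for a conjecture to converge on a new argument and then choose a different value there. The class $\mathcal S$ of Theorem 1 is dense in $[T]$, but choosing a different value may lead out of $T$. Theorem 1 shows that no other argument can get around this obstacle.

The problems left open in [3] concern finding improvements algorithmically. They were solved by Jain, Kötzing, and Stephan [7]. No single algorithm extends all learners of nondense classes, but the learners can be split into two sets with an extension algorithm for each. In that work the added functions are not confined to a given tree, and an improvement always exists. Our lower bounds concern whether one exists at all.

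If the ambient class need not be effectively given, maximal classes are easy to obtain. No finite team Ex-identifies all computable functions [11]. So one can choose distinct computable $f_i$ missed by $M_0,\ldots,M_i$, and then the empty class is Ex-maximal within $\{f_i:i\in N\}$. Theorem 1 places such a sequence on a decidable tree whose remaining paths are all learned by one machine.

The attacks in Lemma 1 force errors in the manner of [3, 4]. Running a construction against the remaining machines while one machine stalls is in the tradition of the team diagonalizations of Smith [11] and Daley [5].

Kummer and Ott [8] studied a different problem about trees, in which the learner must find some infinite computable branch. Merkle and Stephan [9] characterized finite, explanatory, and behaviorally correct learning by isolated branches of trees. The machine $U$ in Claim 5 adapts the method of following an isolated branch that underlies this connection.

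Beros [1] classified the index sets of uniformly r.e. families learnable from text. He obtained $\Sigma^0_4$-completeness for explanatory learning, and $\Sigma^0_5$-completeness for behaviorally correct learning and for explanatory learning with finitely many anomalies. Those results concern the learnability of a whole family. We know of no earlier classification of the existence of maximal classes.

Two problems remain open here. Is there a decidable tree that has an $\mathrm{Ex}^0$-maximal class but no $\mathrm{Bc}^0$-maximal class, giving a separation opposite to that of Corollary 1? And which compact spaces occur as $[T]$ for a decidable tree $T$ without dead ends that has a maximal class missing infinitely many computable paths?
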